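# A Short Proof of the Error Bound for Multiple Treatment Effects in Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Levi, Paulson, Perakis, and Zhang, which bounds the error of a de-biased nuclear norm estimator for $O(\log n)$ treatment effects in a low-rank panel. The existing proof follows the gradient flow of a non-convex surrogate and then identifies its limit with the convex estimator. We work with the convex program directly. Eliminating the low-rank matrix leaves a monotone equation in the treatment effects alone, and a sign check on one sphere locates all of its solutions. The argument needs only the singular value thresholding formula and two textbook matrix inequalities. It recovers the full bound, removes one of the three identification conditions, and has no dependence on the condition number.

## 1 Introduction

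Consider a panel that records an outcome for $n$ units over $T$ periods, with several interventions applied to arbitrary sets of entries. If the untreated outcomes are close to a low-rank matrix, the effects can be estimated by least squares with a nuclear norm penalty, followed by a correction for the bias that the penalty creates. This is the second stage of the Panel Clustering Estimator (PaCE) of Levi, Paulson, Perakis, and Zhang [8]. Their main technical result, Theorem 3.5 of [8], bounds its error.

The proof occupies Appendices B–D of [8]. It factors the low-rank matrix, establishes two invariants of the resulting gradient flow, and confines the flow to a region around the truth. It then transfers the identification conditions to that region, builds a dual certificate at the limit of the flow, and proves that the convex program has a unique solution. We make two contributions.

**A direct proof (Appendices A–D).** For fixed treatment effects, the optimal low-rank matrix has a closed form. We show that the first-order equation for the effects has all of its solutions in an explicit Euclidean ball, on which that matrix has the correct rank. There is no surrogate problem, flow, or uniqueness argument, and we invoke no result of [5] or [8].

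**The same rate under fewer conditions (Theorem 3.3).** We obtain the bound of [8] with the same powers of the rank and of $\log n$. Assumption 3.3(a) of [8] is not needed, and the condition number disappears from both the hypothesis and the conclusion.

### 1.1 Related literature

The de-biased estimator and its error decomposition are due to Farias, Li, and Peng [5], who proved a rate for one treatment. Their analysis adapts the comparison of convex and non-convex programs in [4]. The extension to several treatments and unpenalized row means is due to [8], and we know of no shorter proof of it. PaCE also has a journal version [9], which we have not compared in detail. All numbering and comments below refer to the preprint [8].

Our ingredients have clear precedents. Moon and Weidner [10, Lemma 1] eliminate the low-rank matrix from a panel regression by soft thresholding. They prove consistency of the penalized estimator and then improve it by least squares iterations. Beyhum and Gautier [2] recover the rank through a further thresholding step. Bach [1] shows, in fixed dimension and with an invertible design, that a first-order expansion and a strict spectral norm condition give the penalized estimator the correct rank. Assumption 3.1(a) below plays the role of that condition.

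Locating the minimizer of a convex function by inspecting a sphere is a standard device; see, for example, [6]. Our perturbation lemma is a bound of Wedin's type [12], and its proof is a rectangular version of the curvature argument of Vu and Lei [11, Lemma 4.2 and Corollary 4.1]. What we add is a combination of these tools that proves the theorem of [8] outright.

### 1.2 General notation

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, and $\|\cdot\|_\star$ for the spectral, Frobenius, and nuclear norms. On vectors, $\|\cdot\|$ is Euclidean. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, padded with zeros. A bar denotes row centering: $\bar X:=X(I-\mathbf 1\mathbf 1^\top/T)$. Constants hidden by $\lesssim$ depend only on the constants in the hypotheses. We use the following inequalities [7]:

- *Weyl:* $|s_j(X+Y)-s_j(X)|\le\|Y\|$.
- *von Neumann:* $\langle X,Y\rangle\le\sum_j s_j(X)s_j(Y)$. In particular, $|\langle X,Y\rangle|\le\|X\|\|Y\|_\star\le\sqrt{\operatorname{rank}Y}\,\|X\|\|Y\|_{\mathrm F}$.

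## 2 Model and algorithm

The first stage of PaCE produces nonzero binary matrices $\tilde Z_1,\dots,\tilde Z_k\in\mathbb R^{n\times T}$, each marking the entries of one cluster that receive one treatment. Our analysis is deterministic, so it does not matter how they were chosen. Let $\tilde\tau_i^\star$ be the average effect on the entries marked by $\tilde Z_i$, and put $Z_i:=\tilde Z_i/\|\tilde Z_i\|_{\mathrm F}$ and $\tau^\star_i:=\tilde\tau_i^\star\|\tilde Z_i\|_{\mathrm F}$. The observed matrix is

$$O=M^\star+\sum_{i=1}^k\tau_i^\star Z_i+E+\delta, \tag{1}$$

where $M^\star$ holds the expected untreated outcomes, $E$ is noise, and $\delta$ collects the deviations of individual effects from their cluster averages.

Let $L:=\overline{M^\star}$ have rank $r\ge1$ and compact SVD $U^\star\Sigma^\star V^{\star\top}$. Put $\sigma_{\min}:=s_r(L)$ and $\kappa:=s_1(L)/s_r(L)$. For $U,V$ with orthonormal columns, let $\mathbf T(U,V)$ be the space of matrices of the form $UA^\top+BV^\top+a\mathbf 1^\top$, and let $\mathbf T^\star:=\mathbf T(U^\star,V^\star)$. The orthogonal complement of $\mathbf T=\mathbf T(U,V)$ is $\{X:U^\top X=0,\ XV=0,\ X\mathbf 1=0\}$. Hence the projection onto it is

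$$P_{\mathbf T^\perp}(X)=(I-UU^\top)\bar X(I-VV^\top)\qquad\text{whenever }V^\top\mathbf 1=0. \tag{2}$$

This applies to $\mathbf T^\star$, because $L\mathbf 1=0$.

### 2.1 The de-biased estimator

Given $\lambda>0$, take any

$$(\hat M,\hat\tau,\hat m)\in\operatorname*{argmin}_{M,\tau,m}\ \frac12\Big\|O-M-m\mathbf 1^\top-\sum_{i=1}^k\tau_iZ_i\Big\|_{\mathrm F}^2+\lambda\|M\|_\star. \tag{3}$$

A minimizer exists, since least squares over $(\tau,m)$ leaves a continuous coercive function of $M$. Let $\hat U\hat\Sigma\hat V^\top$ be a compact SVD of $\hat M$, let $\hat{\mathbf T}:=\mathbf T(\hat U,\hat V)$, and define

$$D_{ij}:=\langle P_{\hat{\mathbf T}^\perp}(Z_i),P_{\hat{\mathbf T}^\perp}(Z_j)\rangle,\qquad \Delta^1_i:=\lambda\langle Z_i,\hat U\hat V^\top\rangle,\qquad \tau_i^d:=\frac{(\hat\tau-D^{-1}\Delta^1)_i}{\|\tilde Z_i\|_{\mathrm F}}.$$

The vector $\tau^d$ is the estimate of $\tilde\tau^\star$ studied in [8].

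### 2.2 Eliminating the low-rank matrix

For a matrix with SVD $A=\sum_js_ja_jb_j^\top$, set

$$S(A):=\sum_j(s_j-\lambda)_+\,a_jb_j^\top,\qquad G(A):=A-S(A)=\sum_j\min(s_j,\lambda)\,a_jb_j^\top. \tag{4}$$

The thresholding formula [3, Theorem 2.1] states that $S(A)$ is the unique minimizer of $\frac12\|A-M\|_{\mathrm F}^2+\lambda\|M\|_\star$ over $M$. For $u\in\mathbb R^k$, which stands for $\tau-\tau^\star$, define

$$E_0:=\overline{E+\delta},\qquad \mathcal Z(u):=\sum_{i=1}^ku_i\bar Z_i,\qquad N(u):=E_0-\mathcal Z(u),\qquad A(u):=L+N(u).$$

The next lemma reduces (3) to $k$ equations in $k$ unknowns.

**Lemma 2.1 (Reduction).** *For any minimizer of (3), let $\hat u:=\hat\tau-\tau^\star$. Then $\hat M=S(A(\hat u))$, $\hat V^\top\mathbf 1=0$, and*

$$\langle G(A(\hat u)),\mathcal Z(v)\rangle=0\qquad\text{for all }v\in\mathbb R^k. \tag{5}$$

## 3 Theoretical guarantees

Define $D^\star\in\mathbb R^{k\times k}$ and $\Delta^{\star1}\in\mathbb R^k$ by $D^\star_{ij}:=\langle P_{\mathbf T^{\star\perp}}(Z_i),P_{\mathbf T^{\star\perp}}(Z_j)\rangle$ and $\Delta_i^{\star1}:=\langle Z_i,U^\star V^{\star\top}\rangle$. The conditions below are Assumptions 3.3(b), 3.3(c), and 3.4 of [8].

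**Assumption 3.1 (Identification).** For some constants $c_{r_2},c_s>0$:

(a) $\|D^{\star-1}\|\,\|\Delta^{\star1}\|\sum_{i=1}^k\|P_{\mathbf T^{\star\perp}}(Z_i)\|\le1-c_{r_2}/\log n$;

(b) the smallest eigenvalue of $D^\star$ is at least $c_s/\log n$.

**Assumption 3.2 (Noise).** For a noise level $\sigma>0$, the quantities $\|E\|$, $\|\delta\|$, $\max_i|\langle Z_i,E\rangle|$, and $\max_i|\langle Z_i,\delta\rangle|$ are $O(\sigma\sqrt n)$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let*

$$k=O(\log n),\qquad \frac{\sigma\sqrt n}{\sigma_{\min}}\lesssim\frac1{r^2\log^{12.5}n},\qquad \lambda=\Theta(\sigma\sqrt{nr}\log^{4.5}n).$$

*If $n$ is sufficiently large, then for every minimizer of (3) the matrix $D$ is invertible, and for every $i\in[k]$,*

$$|\tau_i^d-\tilde\tau_i^\star|\lesssim\frac{\sigma^2r^2n\log^{13.5}n}{\sigma_{\min}\|\tilde Z_i\|_{\mathrm F}}+\frac{\log^{1.5}n}{\|\tilde Z_i\|_{\mathrm F}}\cdot\max_{j\in[k]}\frac{|\langle P_{\mathbf T^{\star\perp}}(\tilde Z_j),P_{\mathbf T^{\star\perp}}(E+\delta)\rangle|}{\|\tilde Z_j\|_{\mathrm F}}.$$

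Theorem 3.5 of [8] assumes $\sigma\sqrt n/\sigma_{\min}\lesssim1/(\kappa^2r^2\log^{12.5}n)$ and has an extra factor $\kappa$ in the first term. Since $\kappa\ge1$, it follows from Theorem 3.3. Our proof uses $n$ only as a number in the hypotheses, so it also covers the variant in [8] with $\max(n,T)$ in place of $n$.

The omitted Assumption 3.3(a) of [8] asks that $\|ZV^\star\|_{\mathrm F}^2+\|Z^\top U^\star\|_{\mathrm F}^2\le(1-c_{r_1}/\log n)\|Z\|_{\mathrm F}^2$ on a space that contains every matrix $a\mathbf 1^\top$. As printed, this fails when $a$ is a column of $U^\star$, so a smaller space was presumably intended. We make no use of the condition, and our theorem therefore covers any corrected form of it.

The remaining hypotheses can be met. Take $n=T$ divisible by $4$, $M^\star_{zt}=(-1)^{z+t}$, and one treatment on the block $z,t>n/2$. Then $r=1$, $\sigma_{\min}=n$, $D^\star=1/2$, and $\Delta^{\star1}=0$, so we may take $\sigma=1$ and any errors obeying Assumption 3.2.

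The idea of the proof is as follows. When exactly $r$ singular values of $A(u)$ exceed $\lambda$, the residual $G(A(u))$ is close to $\lambda U^\star V^{\star\top}+P_{\mathbf T^{\star\perp}}(N(u))$. Up to noise, (5) then reads $D^\star u=\lambda\Delta^{\star1}$. Assumption 3.1(a) ensures that this count of singular values is correct on a ball around the solution of that linear system. Assumption 3.1(b) fixes the sign of (5) on the boundary of the ball, and monotonicity of $G$ excludes solutions outside it.

## 4 Discussion and Future Work

The estimation error of PaCE can be bounded without leaving the convex program. The argument is also non-asymptotic: under Assumption 3.1, the single inequality (8) implies the explicit bound (14). The growth conditions serve only to verify (8) and to simplify (14).

We have kept the choice of $\lambda$ in [8] and have not tried to optimize the logarithmic factors. We also do not address asymptotic normality, a question raised in [8]. For PaCE, it would require control of the dependence between the clusters and the noise.

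## A Proof of Lemma 2.1

Let $Y:=O-\hat m\mathbf 1^\top-\sum_i\hat\tau_iZ_i$. Optimality in $M$ gives $\hat M=S(Y)$, so the residual in (3) is $G(Y)$. Optimality in $m$ and $\tau$ gives $G(Y)\mathbf 1=0$ and $\langle G(Y),Z_i\rangle=0$. Hence $\langle G(Y),\bar Z_i\rangle=0$ for all $i$.

By (4), $Y$ and $G(Y)$ have the same row space, and this space contains the columns of $\hat V$. Therefore $\hat V^\top\mathbf 1=0$ and $Y\mathbf 1=0$. By (1), it follows that $Y=\bar Y=A(\hat u)$. ∎

## B Proof of Theorem 3.3

For $U,V$ with $r$ orthonormal columns, write $Q:=UV^\top$ and $P(X):=(I-UU^\top)X(I-VV^\top)$. The map $P$ is an orthogonal projection and does not increase the spectral norm. Let $Q^\star,P^\star$ correspond to $U^\star,V^\star$, and put

$$\gamma:=\frac{\min(c_{r_2},c_s)}{\log n},\qquad \xi_j:=\langle P_{\mathbf T^{\star\perp}}(Z_j),P_{\mathbf T^{\star\perp}}(E+\delta)\rangle.$$

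Then $D^\star\succeq\gamma I$ and $\gamma\le D^\star_{11}\le1$. For all $u,v\in\mathbb R^k$ we have $\|\mathcal Z(v)\|_{\mathrm F}\le\sqrt k\|v\|$ and, by (2) and $Q^\star\mathbf 1=0$,

$$\langle Q^\star,\mathcal Z(v)\rangle=v^\top\Delta^{\star1},\qquad \langle P^\star(E_0),\mathcal Z(v)\rangle=v^\top\xi,\qquad \langle P^\star(\mathcal Z(u)),\mathcal Z(v)\rangle=v^\top D^\star u. \tag{6}$$

**Choosing the ball.** Define

$$u_0:=\lambda D^{\star-1}\Delta^{\star1},\qquad \rho:=\frac{\gamma\lambda}{2\sqrt k},\qquad \mathcal B:=\{u\in\mathbb R^k:\|u-u_0\|\le\rho\},$$

$$\nu:=\frac{3k\sqrt r\,\lambda}{\gamma},\qquad \varepsilon:=\frac\nu{\sigma_{\min}},\qquad \eta:=\varepsilon\nu.$$

Here $\nu$ will bound the perturbation $N(u)$ on $\mathcal B$, $\varepsilon$ the movement of the singular vectors, and $\eta$ the second-order remainder. The hypotheses give $\nu\lesssim\sigma r\sqrt n\log^{6.5}n$, so

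$$\eta\lesssim\frac{\sigma^2r^2n\log^{13}n}{\sigma_{\min}}\lesssim\sigma\sqrt n\log^{0.5}n. \tag{7}$$

Assumption 3.2 gives $\|E_0\|\lesssim\sigma\sqrt n$. The projection of $Z_j$ onto $\mathbf T^\star$ has rank at most $2r+1$ and Frobenius norm at most $1$, so

$$|\xi_j|\le|\langle Z_j,E+\delta\rangle|+\sqrt{2r+1}\,\|E+\delta\|\lesssim\sigma\sqrt{nr}.$$

Consequently, for sufficiently large $n$,

$$\|E_0\|+\|\xi\|+17\sqrt k\,\eta<\gamma\rho, \tag{8}$$

because the left side is $O(\sigma\sqrt{nr}\log n)$ and the right side is $\Omega(\sigma\sqrt{nr}\log^2n)$. Since $\gamma\le1$ and $\nu\ge3\lambda$, inequality (8) implies

$$\|E_0\|+16\eta<\frac{\gamma\lambda}{2\sqrt k}\qquad\text{and}\qquad\varepsilon=\frac\eta\nu\le\frac\gamma{100k}. \tag{9}$$

Each $|\Delta_i^{\star1}|$ is at most $\|Q^\star\|_{\mathrm F}=\sqrt r$, so $\|u_0\|\le\lambda\sqrt{kr}/\gamma$. Thus, for $u\in\mathcal B$ and any $X$ of rank at most $2r$,

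$$\langle N(u),X\rangle\le\big(\sqrt{2r}\,\|E_0\|+\sqrt k\,\|u_0\|+\sqrt k\,\rho\big)\|X\|_{\mathrm F}\le\nu\|X\|_{\mathrm F}, \tag{10}$$

as each of the three terms is at most $\nu/3$. Taking $X$ of rank one gives $\|N(u)\|\le\nu$.

We need two lemmas about $\mathcal B$, which are proved in Appendices C and D.

**Lemma B.1 (Perturbation).** *Let $u\in\mathcal B$, and form $Q$ and $P$ from $r$ leading pairs of singular vectors of $A(u)$. Then:*

(a) $\|Q-Q^\star\|_{\mathrm F}\le2\varepsilon$;

(b) $\|P(X)-P^\star(X)\|_{\mathrm F}\le8\varepsilon\|X\|$ *for every* $X$;

(c) $\|P(L)\|_{\mathrm F}\le8\eta$.

**Lemma B.2 (Localization).** *Every $u\in\mathcal B$ satisfies $s_{r+1}(A(u))<\lambda<s_r(A(u))$, and therefore*

$$G(A(u))=\lambda Q+P(A(u)). \tag{11}$$

*Moreover, every minimizer of (3) has $\hat u\in\mathcal B$.*

**Bounding the de-biased error.** By Lemmas 2.1 and B.2, $\hat M$ has rank $r$, and $\hat U,\hat V$ are leading singular vectors of $A(\hat u)$. Form $Q$ and $P$ from them. Since $\hat V^\top\mathbf 1=0$, we have, as in (6),

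$$\lambda\langle Q,\mathcal Z(v)\rangle=v^\top\Delta^1,\qquad \langle P(\mathcal Z(u)),\mathcal Z(v)\rangle=v^\top Du.$$

By (6), $\|P^\star(\mathcal Z(v))\|_{\mathrm F}\ge\sqrt\gamma\|v\|$. Lemma B.1(b) and (9) then give

$$\sqrt{v^\top Dv}=\|P(\mathcal Z(v))\|_{\mathrm F}\ge\big(\sqrt\gamma-8\varepsilon\sqrt k\big)\|v\|\ge\tfrac12\sqrt\gamma\,\|v\|. \tag{12}$$

So $D$ is invertible. Put $w:=\hat u-D^{-1}\Delta^1$, so that $\tau_i^d-\tilde\tau_i^\star=w_i/\|\tilde Z_i\|_{\mathrm F}$. Substituting (11) into (5) yields

$$v^\top Dw=\langle P(L)+P(E_0),\mathcal Z(v)\rangle\qquad\text{for all }v, \tag{13}$$

which is the error decomposition of [5, 8]. Take $v=w$ and write $h:=\|P(\mathcal Z(w))\|_{\mathrm F}$. Then

$$
\begin{aligned}
h^2&\overset{(i)}{=}\langle P(L),P(\mathcal Z(w))\rangle+w^\top\xi+\langle P(E_0)-P^\star(E_0),\mathcal Z(w)\rangle\\
&\overset{(ii)}{\le}8\eta h+\big(\|\xi\|+8\varepsilon\sqrt k\,\|E_0\|\big)\|w\|\\
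&\overset{(iii)}{\le}8\eta h+\big(\|\xi\|+2\gamma\eta\big)\frac{2h}{\sqrt\gamma}.
\end{aligned}
$$

Step $(i)$ uses (6) and the fact that $P$ is an orthogonal projection. Step $(ii)$ uses Lemma B.1(b) and (c). Step $(iii)$ uses (12) and the bound $8\varepsilon\sqrt k\|E_0\|\le4\varepsilon\gamma\lambda\le2\gamma\eta$ from (9).

Hence $h\le12\eta+2\|\xi\|/\sqrt\gamma$, and a second use of (12) gives

$$\|w\|\le\frac{24\,\eta}{\sqrt\gamma}+\frac{4\|\xi\|}\gamma. \tag{14}$$

By (7), the first term is $O(\sigma^2r^2n\log^{13.5}n/\sigma_{\min})$. The second is $O(\log^{1.5}n\cdot\max_j|\xi_j|)$, since $\|\xi\|\le\sqrt k\max_j|\xi_j|$. Dividing by $\|\tilde Z_i\|_{\mathrm F}$ and recalling that $Z_j=\tilde Z_j/\|\tilde Z_j\|_{\mathrm F}$ proves the theorem. ∎

## C Proof of Lemma B.1

Write $A=A(u)$ and $N=N(u)$, and let $U,V$ hold the chosen singular vectors.

**Proof of (a).** By von Neumann's inequality, $\langle Q^\star,A\rangle\le\sum_{j\le r}s_j(A)=\langle Q,A\rangle$. Since $A=L+N$ and $Q-Q^\star$ has rank at most $2r$, (10) gives

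$$\langle Q^\star-Q,L\rangle\le\langle Q-Q^\star,N\rangle\le\nu\|Q-Q^\star\|_{\mathrm F}.$$

The diagonal entries $c_1,\dots,c_r$ of $U^{\star\top}QV^\star$ are at most $1$ and sum to $\langle Q,Q^\star\rangle$. Therefore

$$\langle Q^\star-Q,L\rangle=\sum_{j=1}^r\Sigma^\star_{jj}(1-c_j)\ge\sigma_{\min}\big(r-\langle Q,Q^\star\rangle\big)=\frac{\sigma_{\min}}2\|Q-Q^\star\|_{\mathrm F}^2.$$

Comparing the two displays proves (a).

**Proof of (b).** Let $H_U:=U^\star U^{\star\top}-UU^\top$ and $H_V:=V^\star V^{\star\top}-VV^\top$. We have $H_U=Q^\star Q^{\star\top}-QQ^\top$, $H_V=Q^{\star\top}Q^\star-Q^\top Q$, and $\|Q\|=\|Q^\star\|=1$. So (a) gives $\|H_U\|_{\mathrm F},\|H_V\|_{\mathrm F}\le4\varepsilon$. The claim follows from

$$P(X)-P^\star(X)=H_UX(I-VV^\top)+(I-U^\star U^{\star\top})XH_V.$$

**Proof of (c).** Since $L=LV^\star V^{\star\top}$, we have $P(L)=(I-UU^\top)LH_V$. By Weyl's inequality,

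$$\|(I-UU^\top)L\|\le\|(I-UU^\top)A\|+\|N\|=s_{r+1}(A)+\|N\|\le2\nu.$$

Thus $\|P(L)\|_{\mathrm F}\le2\nu\cdot4\varepsilon=8\eta$. ∎

## D Proof of Lemma B.2

**The rank on $\mathcal B$.** Fix $u\in\mathcal B$, and write $A=A(u)$, $N=N(u)$, and $v=u-u_0$. By Lemma B.1(b) and (c),

$$\|P(A)-P^\star(N)\|_{\mathrm F}\le\|P(L)\|_{\mathrm F}+\|P(N)-P^\star(N)\|_{\mathrm F}\le16\eta. \tag{15}$$

Assumption 3.1(a) gives $\|P^\star(\mathcal Z(u_0))\|\le\|u_0\|\sum_i\|P^\star(\bar Z_i)\|\le(1-\gamma)\lambda$. Also, $\|\mathcal Z(v)\|\le\sqrt k\rho=\gamma\lambda/2$. Since $N=E_0-\mathcal Z(u_0)-\mathcal Z(v)$, we obtain from (15) and (9) that

$$s_{r+1}(A)=\|P(A)\|\le16\eta+\|E_0\|+(1-\gamma)\lambda+\frac{\gamma\lambda}2<\lambda.$$

On the other hand, Weyl's inequality and $\varepsilon\le1/100$ give $s_r(A)\ge\sigma_{\min}-\nu\ge99\nu>\lambda$. Formula (11) now follows from (4).

**The sign on the boundary.** Write $G(A)=\lambda Q^\star+P^\star(N)+F$. By (11), (15), and Lemma B.1(a), we have $\|F\|_{\mathrm F}\le2\lambda\varepsilon+16\eta\le17\eta$. If $\|v\|=\rho$, then

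$$
\begin{aligned}
\langle G(A(u_0+v)),\mathcal Z(v)\rangle&\overset{(i)}{=}v^\top\big(\lambda\Delta^{\star1}+\xi-D^\star u_0-D^\star v\big)+\langle F,\mathcal Z(v)\rangle\\
&\overset{(ii)}{\le}\rho\big(\|\xi\|-\gamma\rho+17\sqrt k\,\eta\big)\overset{(iii)}{<}0.
\end{aligned}\tag{16}
$$

Step $(i)$ is (6), step $(ii)$ uses $D^\star u_0=\lambda\Delta^{\star1}$ and $D^\star\succeq\gamma I$, and step $(iii)$ is (8).

**No minimizer lies outside $\mathcal B$.** We first check that $G$ is monotone. For any matrices $X,Y$, (4) gives $\langle G(X),S(X)\rangle=\lambda\|S(X)\|_\star$ and $\|G(Y)\|\le\lambda$. Hence $\langle G(X)-G(Y),S(X)\rangle\ge0$. Add to this the same inequality with $X$ and $Y$ exchanged, and then add $\|G(X)-G(Y)\|_{\mathrm F}^2\ge0$. Since $S+G$ is the identity map, the result is

$$\langle G(X)-G(Y),X-Y\rangle\ge0. \tag{17}$$

Suppose now that $\hat u\notin\mathcal B$. Then $\hat u=u_0+(1+t)v$ for some $t>0$ and $\|v\|=\rho$, and $A(u_0+v)-A(\hat u)=t\,\mathcal Z(v)$. By (17) and (5),

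$$\langle G(A(u_0+v)),\mathcal Z(v)\rangle\ge\langle G(A(\hat u)),\mathcal Z(v)\rangle=0,$$

which contradicts (16). Therefore $\hat u\in\mathcal B$. ∎
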